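# Quadratic Hedging Under Transaction Costs: Why the Global Optimum Churns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hedging agents are often trained on the mean-squared replication error net of transaction costs. Maggiolo, Nuti, Štrupl and Szehr showed that this objective can be multimodal and proposed tree search to reach its global optimum. We determine what that optimum does: when in profit, it trades back and forth in order to pay fees. We first solve a multi-asset, multi-period problem exactly. It has exponentially many strict local minima, every global minimizer reverses its position at every date, and its value encodes MAX-CUT. We then find the limit of the minimal error in incomplete Itô markets with $n$ trading dates and vanishing proportional or capped costs. The critical cost level is $1/n$. Below it the limit is frictionless hedging, and above it the limit is shortfall minimization. At the critical level, costs act as an extra money-losing asset driven by an independent Brownian motion. They strictly lower the minimal error exactly when the frictionless hedge can end in profit.

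## 1. Introduction

The seller of a derivative in an incomplete market needs a criterion for comparing imperfect hedges. A common choice, both in mean-variance hedging [1] and in deep hedging (DH) [2], is the mean square of the terminal profit and loss. Transaction costs are usually included by subtracting them before squaring.

Maggiolo et al. [3] prove that the optimal action-value function is concave when utility is concave and increasing and costs are convex. They show that it can be bimodal under a quadratic loss. In their experiments with quadratic loss and capped costs, AlphaZero nearly always finds the better mode and DH often does not. This raises a question: *what does an agent that reaches the global optimum of this objective do?*

We answer it in three steps. First, we solve a non-convex replication problem with any number of assets and dates in closed form (Thm. 1). Second, we compute the high-frequency limit of the minimal error for every square-integrable claim, without Markov or completeness assumptions (Thm. 2). This is the main result. The limit problem is convex, and all that remains of the non-convexity is a maximization over sign vectors inside one coefficient. Third, at the critical cost level, any strategy that asymptotically beats the frictionless error has turnover at least of order $n$. It is also strictly inferior, for every concave, strictly increasing Lipschitz utility, to a strategy whose fees vanish (Thm. 3).

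It is known that fees can be used to waste money. Dai, Xu and Zhou [4, Lem. 3.1] allow simultaneous purchases and sales. This makes disposal riskless and the mean-variance problem convex. Beutner [5] likewise separates buying from selling. The value of free disposal in frictionless markets is studied in [6, 7]. The small-cost mean-variance expansion of [8] concerns portfolios that stay below the bliss point.

In the formulation of [2, 3], only net trades are charged, as in discrete-time variance-optimal hedging with costs [9]. Wasting money then requires taking risk, and we determine the resulting trade-off. To our knowledge, neither this trade-off nor the scale $1/n$ has been identified before. The classical limits of Leland [10] and Kusuoka [11] occur at the larger scale $n^{-1/2}$.

Our proofs borrow three ideas: replacing costs by a fictitious price [12], the emergence of independent noise from oscillating integrands [13], and two-scale convergence [14].

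Three topics lie outside our scope. (1) We study optima, and do not analyze training dynamics. (2) We impose no position limits, so we do not claim to explain the particular five-step experiments of [3]. (3) For a replicable claim sold at its replication price our limit is zero, and we do not compute the next order.

## 2. Replication strategies

### 2.1. Portfolios and costs

An investor receives a premium $p_0$ and a terminal cash flow $Z$, which is negative for a liability. At the dates $t_k=kh$, $h=T/n$, the investor chooses adapted holdings $a_k\in\mathbb R^m$ in assets with prices $X$. We set $a_{-1}=0$ and $\Delta X_k=X_{t_{k+1}}-X_{t_k}$. Terminal wealth and total costs are

$$PL_n=p_0+Z+\sum_{k<n}a_k\cdot\Delta X_k-C_n,\qquad C_n=\varepsilon\sum_{k<n}f\Big(\sum_{i=1}^m\kappa^i_{t_k}|a^i_k-a^i_{k-1}|\Big).$$

The weights $\kappa^i$ are positive. The function $f$ is concave and non-decreasing, with $f(0)=0$ and $f'(0+)=1$. Proportional costs correspond to $f(r)=r$. The capped costs of [3, Sec. 4.2.1] correspond to $\varepsilon=0.25$, $\kappa=1$ and $f(r)=\min\{r,0.2\}$. We study

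$$v_n=\inf_a\mathbb E[PL_n^2].$$

We write $\mathbb E_k$ for conditional expectation at $t_k$, $|\cdot|$ for Euclidean and operator norms, and $|\cdot|_1$ for the $\ell^1$ norm. The symbol $\|\cdot\|$ is the $L^2$ norm of a random variable, or of a process with respect to $\mathbb P\otimes dt$. Constants $K$ may change between lines but do not depend on $n$.

### 2.2. The two modes of a known example

In the example with quadratic loss and quadratic costs in [3, App. C.1], the option is worthless and the investor has a surplus of $0.5$. The stated parameters give $PL=0.5+a\,\Delta X-2(a-0.55)^2$, where $\Delta X=-1$ with probability $0.2$ and $\Delta X=0$ otherwise.

On the action grid the two modes are $a=0.05$ and $a=0.9$, with fees of $0.5$ and $0.245$. One mode disposes of the surplus by selling and the other by buying. With more dates, the investor can alternate between the two.

## 3. On the Global Optimum of the Mean-Squared Error

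### 3.1. An Exactly Solvable Market

Let $n\ge2$, $Z=0$, $p_0>0$, $\kappa^i=1$ and $f(r)=r$. Thus costs are convex and there is nothing to hedge. On a finite probability space with full support, assume

$$\mathbb E_k[\Delta X_k]=0,\qquad \mathbb E_k[\Delta X_k\Delta X_k^\top]=\Sigma\succ0,\qquad 2\varepsilon|\Sigma^{-1}\Delta X_k|_1<1,$$

with $\Sigma$ deterministic. For $s\in\{\pm1\}^m$ put $\rho(s)=\varepsilon^2s^\top\Sigma^{-1}s$, and let $\rho^*=\max_s\rho(s)$.

Call $s$ *stable* if $s_i(\Sigma^{-1}s)_i>0$ for all $i$. Every maximizer of $\rho$ is stable: flipping $s_i$ cannot increase $\rho$, so $s_i(\Sigma^{-1}s)_i\ge(\Sigma^{-1})_{ii}$.

A *pattern* is a sequence $\chi\in\{\pm1\}^n$ with $\chi_0=1$, $\chi_1=-1$ and no three equal consecutive entries. Let $r(\chi)$ be its number of sign changes.

**Theorem 1** (Local and global minima). *In this market the following hold.*

1. *For each stable $s$ and each pattern $\chi$, there is a strict local minimizer among all adapted strategies whose $k$-th trade has sign vector $\chi_ks$ on every path. Its loss is*
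$$p_0^2\,(1+\rho(s))^{-1}(1+4\rho(s))^{-r(\chi)}.$$
2. *The global minimizers are exactly those of these strategies for which $\rho(s)=\rho^*$ and $\chi_k=(-1)^k$. In particular,*
$$v_n=p_0^2\,(1+\rho^*)^{-1}(1+4\rho^*)^{-(n-1)}.$$

The number of patterns is the $n$-th Fibonacci number, and $r(\chi)$ ranges from $\lfloor n/2\rfloor$ to $n-1$. So even one asset gives exponentially many local minima, whose losses differ by exponentially large factors.

*Proof.* *1.* Set $\chi_n=0$, $\beta_k=\varepsilon(\chi_k-\chi_{k+1})s$ and $\rho_k=\beta_k^\top\Sigma^{-1}\beta_k$. If the trades have signs $\chi_ks$, summation by parts gives

$$PL_n=\Lambda(a):=p_0+\sum_{k<n}a_k\cdot(\Delta X_k-\beta_k).$$

We minimize $\mathbb E[\Lambda^2]$ without sign constraints, by backward induction. The function $a\mapsto(y-a\cdot\beta_k)^2+a^\top\Sigma a$ has the unique minimizer $y\Sigma^{-1}\beta_k/(1+\rho_k)$ and the minimum $y^2/(1+\rho_k)$. Hence the unique minimizer of $\mathbb E[\Lambda^2]$ is

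$$a_k=\frac{y_k\Sigma^{-1}\beta_k}{1+\rho_k},\qquad y_0=p_0,\qquad y_{k+1}=y_k\frac{1+\beta_k^\top\Sigma^{-1}\Delta X_k}{1+\rho_k}>0.$$

Its value $p_0^2/\prod_k(1+\rho_k)$ is the stated loss.

Write $a_k=\gamma_k\chi_k\Sigma^{-1}s$, with $\gamma_{-1}=0$. Then $\gamma_k\ge0$, with strict inequality exactly when $\chi_{k+1}\ne\chi_k$. Therefore $a_k-a_{k-1}=(\gamma_k+\gamma_{k-1})\chi_k\Sigma^{-1}s$. The coefficient $\gamma_k+\gamma_{k-1}$ is positive because $\chi$ is a pattern. By stability, every trade has sign vector $\chi_ks$ and no zero entry. Thus $PL_n=\Lambda$ in a neighbourhood of this strategy, which proves the claim.

*2.* Take any strategy. For $k<n$, let $y_k$ be its wealth at $t_k$ before trading, minus $\varepsilon|a_{k-1}|_1$. Let $y_n=PL_n$. With $l_k=2$ for $k<n-1$ and $l_{n-1}=1$,

$$y_{k+1}=y_k+g_k+a_k\cdot\Delta X_k-l_k\varepsilon|a_k|_1,\qquad g_k=\varepsilon\big(|a_k|_1+|a_{k-1}|_1-|a_k-a_{k-1}|_1\big)\ge0.$$

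Choose adapted $s_k\in\{\pm1\}^m$ with $s_k\cdot a_k=|a_k|_1$, and put $D_k=1+l_k\varepsilon s_k^\top\Sigma^{-1}\Delta X_k>0$. Then $\mathbb E_k[D_ky_{k+1}]=y_k+g_k$ and $\mathbb E_k[D_k^2]=1+l_k^2\rho(s_k)$. By Cauchy–Schwarz,

$$(y_k^+)^2\le\big(\mathbb E_k[D_ky_{k+1}^+]\big)^2\le(1+l_k^2\rho^*)\,\mathbb E_k[(y_{k+1}^+)^2].\tag{1}$$

Iterating gives the lower bound on $v_n$, and part 1 attains it.

For a global minimizer, (1) consists of equalities at every node. If $y_k>0$, as holds for $k=0$, this forces $g_k=0$, $\rho(s_k)=\rho^*$ and $y_{k+1}=y_kD_k/\mathbb E_k[D_k^2]>0$. Taking covariances with $\Delta X_k$ gives $a_k=y_kl_k\varepsilon\Sigma^{-1}s_k/\mathbb E_k[D_k^2]$, which has no zero entry. Then $g_k=0$ forces $s_k=-s_{k-1}$ for $k\ge1$. ∎

**Corollary.** *For every $\gamma\in(0,1)$, approximating $v_n$ within a factor $2^{n^\gamma}$ is NP-hard. This holds for i.i.d. increments with explicitly listed support and $n$ given in unary.*

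*Proof.* Given a graph on $m$ vertices, let $c_1,\dots,c_N$ list the coordinate vectors $\mathbf e_i$ and the vectors $\mathbf e_i-\mathbf e_j$ of its edges. Put $L=\sum_jc_jc_j^\top$. Let $\Delta X_k$ be uniform on $\{\pm L^{-1}c_j\}$ and take $\varepsilon=1/(5N)$.

Then $\Sigma^{-1}=NL$, the assumptions of Thm. 1 hold, and $\rho(s)=(m+4\,\mathrm{cut}(s))/(25N)\le4/25$. Each additional edge in the maximum cut divides $v_n$ by at least $(1+16/(41N))^{n-1}$. This exceeds $4^{n^\gamma}$ for some $n$ polynomial in $N$. An approximation therefore determines the size of the maximum cut, which is NP-hard to compute [15]. ∎

### 3.2. Mathematical Setting for Frequent Trading

Let $(\Omega,\mathcal F_T,(\mathcal F_t),\mathbb P)$ satisfy the usual conditions, with $\mathcal F_T=\mathcal F_{T-}$, and carry an $m$-dimensional Brownian motion $W$. The filtration is otherwise arbitrary, and $Z\in L^2$. Prices follow

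$$dX_t=\sigma_t(dW_t+\mu_t\,dt).$$

We make two assumptions.

- The process $\mu$ is bounded and predictable. The process $\sigma$ is continuous, adapted and invertible, with $\mathbb E[|\sigma_s^{-1}\sigma_t-I|^2\mid\mathcal F_s]\le\varpi(t-s)$ for a finite non-decreasing function $\varpi$ with $\varpi(0+)=0$.
- The weights $\kappa$ are continuous and adapted. Either $f$ is bounded, or $A_t:=\sigma_t^{-1}\operatorname{diag}(\kappa_t)$ is bounded.

These cover geometric Brownian motion, both with costs proportional to traded value and with the capped costs of [3]. A strategy is admissible if its *exposures* $\xi_k=\sigma_{t_k}^\top a_k$ are square-integrable. Define

$$G(\xi)=\int_0^T\xi_t\cdot(dW_t+\mu_t\,dt),\qquad \theta_t=2\max_{s\in\{\pm1\}^m}|A_ts|=2\max_{|\nu|=1}|A_t^\top\nu|_1 .$$

Enlarge $\Omega$ by taking its product with Wiener space, and let $B$ be the new, independent Brownian motion. For $\lambda\in[0,\infty)$, a *$\lambda$-control* is a square-integrable predictable triple $(\xi,\alpha,b)$ on the product space with

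$$\alpha\ge0,\qquad 0\le b\le\lambda f(\theta\alpha).$$

Its outcome and the optimal value are

$$Y=p_0+Z+G(\xi)+\int_0^T\alpha\,dB-\int_0^Tb\,dt,\qquad v(\lambda)=\inf\mathbb E[Y^2].$$

This is a convex problem. The value $v(0)$ is the frictionless hedging error; see (5) below. We also set

$$v(\infty)=\inf_\xi\big\|(p_0+Z+G(\xi))^-\big\|^2,$$

where $\xi$ ranges over square-integrable predictable processes on $\Omega$.

### 3.3. The Scaling Limit

**Theorem 2** (Small costs act as an extra asset). *If $\varepsilon=\varepsilon_n\to0$ and $\lambda_n:=\varepsilon_n/h\to\lambda\in[0,\infty]$, then $v_n\to v(\lambda)$.*

To interpret the result, add to a hedge an exposure of size $\alpha$ that changes sign at every date. In the most expensive direction it pays fees at the rate $\lambda f(\theta\alpha)$, while its gains become independent of the market. For proportional costs this is a long-only asset with Sharpe ratio $-\lambda\theta$. The main task is to show that no other adapted trading pattern does better.

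The proof uses three lemmas, which are proved in App. A. For a strategy put $z_k=\sigma_{t_k}^\top(a_k-a_{k-1})$. On $(t_k,t_{k+1}]$ define

$$\xi^n=\xi_k,\qquad \alpha^n=|z_k|/2,\qquad b^n=\lambda_nf(|A_{t_k}^\top z_k|_1).$$

Then $C_n=\int_0^Tb^n\,dt$.

**Lemma 1** (Exposure estimates). *Let $(\lambda_n)$ be bounded. Every admissible strategy satisfies*

$$h\sum_k\mathbb E|z_k-(\xi_k-\xi_{k-1})|^2+\Big\|\sum_ka_k\cdot\Delta X_k-G(\xi^n)\Big\|^2\le K\varpi(h)\|\xi^n\|^2 .$$

*For large $n$ it also satisfies $\|\xi^n\|+\|\alpha^n\|+\|b^n\|\le K(1+\|PL_n\|)$. Moreover, the range of $G$ is closed in $L^2(\Omega)$.*

Say that processes $r^n$ *oscillate* if $\sup_n\|r^n\|<\infty$ and $\int_0^tr^n\,ds\to0$ in probability for every $t$.

**Lemma 2** (Averaging). *Let $r^n$ oscillate and $\|\eta\|<\infty$. Let $\Psi^n$ be uniformly bounded with $\mathbb E|\Psi^n_t-\Psi^n_s|^2\le K|t-s|$. Then $\int_0^t\Psi^n\eta\,r^n\,ds\to0$ in $L^1$ for every $t$.*

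A *test variable* is a bounded measurable function $F(\omega,w)$ that is continuous in the path $w$. For bounded $\mathcal F_T$-measurable $H$, write $M_t=\mathbb E[H\mid\mathcal F_t]$ and $d\langle M,W\rangle=\eta\,dt$. Then $\|\eta\|<\infty$. For a deterministic step function $g$, write

$$\mathcal E_t(w)=\exp\Big(i\int_0^tg\,dw+\tfrac12\int_0^tg^2\,ds\Big).$$

**Lemma 3** (Independent noise). *Let $e^n$ be oscillating, predictable, $\mathbb R^m$-valued processes on $\Omega$ with $|e^n|\le1$. Define the Brownian motions*

$$B^n=\int e^n\cdot dW+\int\sqrt{1-|e^n|^2}\,dB.$$

1. *We have $M\mathcal E(B^n)=N^n+R^n$, where $\|R^n_T\|+\|R^n\|\to0$ and $N^n$ is a square-integrable martingale with $d\langle N^n,W\rangle=\mathcal E(B^n)(\eta+igMe^n)\,dt$.*
2. *For every test variable $F$, $\mathbb E[F(\omega,B^n)]\to\mathbb E[F(\omega,B)]$.*

*Proof of Thm. 2.* Steps (i)–(iii) prove the lower bound for finite $\lambda$, step (iv) proves the upper bound, and step (v) treats $\lambda=\infty$.

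*(i) Extracting the noise from a strategy.* Pass to a subsequence and choose strategies with $\|PL_n\|^2\to\liminf v_n$. This limit is at most $\|p_0+Z\|^2$, so $\xi^n,\alpha^n,b^n$ are bounded in $L^2$ by Lem. 1.

Let $\nu_k=z_k/|z_k|$, with $0/0=0$ and $\nu_n=0$. Put

$$e_k=\tfrac12\big(\nu_k-\mathbb E_k[\nu_{k+1}]\big),\qquad \zeta_{k+1}=\nu_{k+1}-\mathbb E_k[\nu_{k+1}],$$

and let $e^n=e_k$ on $(t_k,t_{k+1}]$. This process is predictable and $|e^n|\le1$. Since $2e_k=\nu_k-\nu_{k+1}+\zeta_{k+1}$,

$$2h\sum_{k<j}e_k=h(\nu_0-\nu_j)+h\sum_{k<j}\zeta_{k+1},$$

$$2h\sum_{k<j}e_k\cdot\xi_k=h\sum_{k<j}\nu_k\cdot(\xi_k-\xi_{k-1})-h\,\nu_j\cdot\xi_{j-1}+h\sum_{k<j}\zeta_{k+1}\cdot\xi_k .$$

The $\zeta_k$ are bounded martingale differences. So the boundary terms and the sums involving $\zeta$ are $O(\sqrt h)$ in $L^2$, as are integrals over a single grid interval. By Lem. 1, the remaining sum equals $h\sum_{k<j}|z_k|+o(1)$ in $L^2$. Therefore

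$$e^n\quad\text{and}\quad e^n\cdot\xi^n-\alpha^n\quad\text{both oscillate.}\tag{2}$$

Let $B^n$ be the Brownian motions of Lem. 3.

*(ii) Constructing a limiting control.* A *test process* is a bounded function $\phi_t(\omega,w)$ with the following properties. It is measurable for the product of the predictable $\sigma$-field of $\Omega$ and the Borel $\sigma$-field of paths. It is continuous in $w$, and it depends on $w$ only up to time $t$. By the monotone class theorem, test processes are dense among square-integrable predictable processes on the product space.

Write $\phi^n=\phi(\omega,B^n)$. Lem. 3 applied to $\int\phi^2dt$ gives $\|\phi^n\|\to\|\phi\|$.

In steps (ii) and (iii), take limits along a fixed free ultrafilter on our subsequence. If $U^n$ is bounded in $L^2$, then $\phi\mapsto\lim\mathbb E\int U^n\phi^ndt$ is linear and bounded by $K\|\phi\|$. By Riesz' theorem there is a predictable $U\in L^2$ with

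$$\lim\mathbb E\int_0^TU^n\phi^n\,dt=\mathbb E\int_0^TU\phi\,dt.\tag{3}$$

By truncation, (3) remains true when $\phi$ is multiplied by a square-integrable predictable process on $\Omega$. Let $\xi,\alpha,b$ be the limits of $\xi^n,\alpha^n,b^n$ in this sense. Testing with $\phi\ge0$ shows that $\alpha,b\ge0$.

The function $f$ is the infimum of countably many affine functions $c_0+c_1r$ with $c_0,c_1\ge0$. For each of them, on $(t_k,t_{k+1}]$,

$$b^n\le\lambda_n(c_0+c_1\theta_{t_k}\alpha^n).$$

Test this inequality with $\phi\ge0$ vanishing where $\sup_{s\le t}\theta_s>R$. By continuity of $\theta$ and bounded convergence, we may replace $\theta_{t_k}$ by $\theta_t$. Since $\theta\phi$ is a test process and $R$ is arbitrary, (3) gives $b\le\lambda(c_0+c_1\theta\alpha)$ almost everywhere. Thus $(\xi,\alpha,b)$ is a $\lambda$-control. Let $Y$ be its outcome.

*(iii) Identifying the outcome.* Put $\beta^n=\mu\cdot\xi^n-b^n$ and $S^n=\int_0^T\xi^n\cdot dW+\int_0^T\beta^ndt$. By Lem. 1, $PL_n=p_0+Z+S^n+o(1)$ in $L^2$. Write $\mathcal E^n=\mathcal E(B^n)$. Using Lem. 3(1) twice,

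$$\begin{aligned}\mathbb E[H\mathcal E^n_TS^n]&=\mathbb E[N^n_TS^n]+o(1)\\&=\mathbb E\int_0^T\mathcal E^n\big(\eta\cdot\xi^n+igM\,e^n\cdot\xi^n+M\beta^n\big)\,dt+o(1).\end{aligned}$$

By (2) and Lem. 2, we may replace $e^n\cdot\xi^n$ by $\alpha^n$. We may also replace $M$ by its predictable version $M_-$. By (3), the limit is

$$\mathbb E\int_0^T\mathcal E(B)\big(\eta\cdot\xi+igM\alpha+M(\mu\cdot\xi-b)\big)\,dt=\mathbb E\big[H\mathcal E_T(B)\,(Y-p_0-Z)\big].$$

The equality holds because $M\mathcal E(B)$ is a martingale with differential $\mathcal E\,dM+igM_-\mathcal E\,dB$. The term $p_0+Z$ is handled by truncation and Lem. 3(2).

Consequently $\lim\mathbb E[PL_n\,F(\omega,B^n)]=\mathbb E[YF]$ whenever $F$ is a linear combination of real and imaginary parts of variables $H\mathcal E_T$. Such $F$ are dense in $L^2$, and $\|F(\omega,B^n)\|\to\|F\|$. Cauchy–Schwarz now gives

$$v(\lambda)\le\|Y\|^2\le\lim\|PL_n\|^2=\liminf v_n .$$

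*(iv) Realizing a control.* Take a $\lambda$-control. Write $b=\lambda qf(2\alpha|A^\top\nu|_1)$, where $q\in[0,1]$ is predictable and $\nu$ is a predictable unit vector attaining the maximum in $\theta$. The outcome is $L^2$-continuous in $(\xi,\alpha,q,\nu)$, since $f(2\alpha|A^\top\nu|_1)\le K(1+\alpha)$.

It therefore suffices to realize outcomes for which these four processes are constant on the intervals $(\tau_j,\tau_{j+1}]$ of a finite partition. We may take their values $\xi^{(j)},\alpha^{(j)},q^{(j)},\nu^{(j)}$ to be test variables known at $\tau_j$, with $\alpha^{(j)}\ge0$, $0<q_0\le q^{(j)}\le1$ and $|\nu^{(j)}|=1$. We may also take $\nu^{(j)}$ to depend on $\omega$ only. The outcome is then $Y(\omega,B)$, where

$$\begin{aligned}Y(\omega,w)=p_0+Z+\sum_j\Big[&\xi^{(j)}\cdot\int_{\tau_j}^{\tau_{j+1}}(dW+\mu\,dt)+\alpha^{(j)}(w_{\tau_{j+1}}-w_{\tau_j})\\&-\lambda q^{(j)}\int_{\tau_j}^{\tau_{j+1}}f\big(2\alpha^{(j)}|A_t^\top\nu^{(j)}|_1\big)dt\Big].\end{aligned}\tag{4}$$

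We define a strategy and $B^n=\int e^n\cdot dW$ recursively in $j$. Given $B^n$ up to $\tau_j$, evaluate the $j$-th coefficients at $(\omega,B^n)$. On the dates $t_k\in[\tau_j,\tau_{j+1})$, let the signs $\chi_k$ consist of $\ell_1$ pluses, $\ell_1$ minuses, $\ell_2$ pluses, $\ell_2$ minuses, and so on, where

$$\ell_i=\lfloor i/q^{(j)}\rfloor-\lfloor(i-1)/q^{(j)}\rfloor\ge1.$$

Set

$$\xi_k=\xi^{(j)}+\chi_k\alpha^{(j)}\nu^{(j)},\qquad a_k=(\sigma_{t_k}^\top)^{-1}\xi_k,\qquad e^n=\chi_k\nu^{(j)}\ \text{on }(t_k,t_{k+1}].$$

This strategy is adapted to the original filtration. The partial sums of $\chi$ are bounded, so $e^n$ oscillates. Since $|e^n|=1$, the process $B^n$ is that of Lem. 3.

Up to $O(\sqrt h)$ in $L^2$, the gain $G(\xi^n)$ equals the first two terms in the sum (4) at $w=B^n$, plus $\sum_j\alpha^{(j)}\int_{\tau_j}^{\tau_{j+1}}e^n\cdot\mu\,dt$. This last sum is bounded and tends to zero by Lem. 2.

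In the costs we may replace $z_k$ by $\xi_k-\xi_{k-1}$. The error is at most $K\sup_t|A_t|\cdot h\sum_k|z_k-(\xi_k-\xi_{k-1})|$, which tends to zero in probability by Lem. 1. It also tends to zero in $L^2$. If $A$ is bounded this is immediate, and if $f$ is bounded the total costs are uniformly bounded.

Except at one date per partition interval, $\xi_k-\xi_{k-1}$ is $\pm2\alpha^{(j)}\nu^{(j)}$ when $\chi$ changes sign and zero otherwise. Any $N$ consecutive dates in the $j$-th interval contain $q^{(j)}N+O(1)$ sign changes. Since $A$ has uniformly continuous paths, the costs differ from the fee terms in (4) by a bounded quantity that tends to zero.

Hence $PL_n=Y(\omega,B^n)+o(1)$ in $L^2$. The function $Y$ is continuous in $w$, and $|Y|\le\Xi(\omega)+K\sup_t|w_t|$ for some $\Xi\in L^2$. Each $B^n$ is a Brownian motion, so the variables $Y(\omega,B^n)^2$ are uniformly integrable. Lem. 3(2) gives $\mathbb E[PL_n^2]\to\mathbb E[Y(\omega,B)^2]$. Thus $\limsup v_n\le v(\lambda)$.

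*(v) The case $\lambda=\infty$.* Trading gains equal $G(\sigma^\top a)$ and costs are non-negative, so $v_n\ge v(\infty)$.

For the converse, fix $\lambda'\in(0,\infty)$ and trade only at multiples of $h'=h\lceil\lambda_n/\lambda'\rceil$. Then $h'\to0$ and $\varepsilon_n/h'\to\lambda'$. Step (iv) is unaffected by a shorter final interval, so $\limsup v_n\le v(\lambda')$.

Given $\xi$ on $\Omega$, put $U=p_0+Z+G(\xi)$. Since $\mathcal F_T=\mathcal F_{T-}$, we can approximate $U^+$ in $L^2$ by a bounded $\mathcal F_\tau$-measurable $D\ge0$ with $\tau<T$. On $(\tau,T]$ take $\alpha=x>0$ and $b=\min\{D/(T-\tau),\lambda'f(\theta x)\}$, and take both to be zero earlier. As $\lambda'\to\infty$, the outcome converges in $L^2$ to $U-D+x(B_T-B_\tau)$. This can be made arbitrarily close to $-U^-$, so $\limsup v_n\le v(\infty)$. ∎

### 3.4. Lower Error Requires Churning

By Lem. 1, the frictionless problem has a unique optimal error $Y^0=p_0+Z+G(\xi^0)$. Let $\bar p$ be the infimum of the premia for which $v(\infty)=0$. This is the superhedging price, with $L^2$ approximation allowed. *Turnover* means $\sum_{k,i}\kappa^i_{t_k}|a^i_k-a^i_{k-1}|$.

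**Theorem 3.** *In the setting of Thm. 2 the following hold.*

1. *For $0<\lambda<\infty$, we have $v(\lambda)<v(0)$ if and only if $\mathbb P(Y^0>0)>0$.*
2. *Let $0<\lambda<\infty$, and take any strategies with $\limsup\mathbb E[PL_n^2]<v(0)$. Then $\liminf\mathbb E[C_n]>0$, and expected turnover is at least $cn$ for some $c>0$ and all large $n$. Every subsequence has a further subsequence along which there are strategies with costs tending to zero in $L^2$ and terminal wealth $\widetilde{PL}_n$ satisfying*
$$\lim\mathbb E[u(\widetilde{PL}_n)]>\limsup\mathbb E[u(PL_n)]$$
*for all concave, strictly increasing, Lipschitz $u$.*
3. *Let $\lambda=\infty$, and let $p_n$ minimize $v_n$ over the premium up to $o(1)$. Then $\liminf p_n\ge\bar p$.*

*Proof.* *1.* Let $M^0_t=\mathbb E[Y^0\mid\mathcal F_t]$ and $d\langle M^0,W\rangle=\eta^0dt$. Then $\mathbb E[Y^0G(\xi)]=\mathbb E\int(\eta^0+M^0\mu)\cdot\xi\,dt$, so optimality of $Y^0$ gives $\eta^0+M^0\mu=0$. Hence $Y^0$ is orthogonal to every $G(\xi)$, also on the product space. It is orthogonal to $\int\alpha\,dB$ as well. Every control therefore satisfies

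$$\mathbb E[Y^2]=\|Y^0\|^2-2\,\mathbb E\int_0^TM^0b\,dt+\|Y-Y^0\|^2.\tag{5}$$

In particular $v(0)=\|Y^0\|^2$, and no improvement is possible if $Y^0\le0$.

Otherwise the set $\Gamma=\{M^0_->0\}$ has positive $\mathbb P\otimes dt$ measure, because $M^0_t\to Y^0$ as $t\uparrow T$. For $x\in(0,1]$ take $\xi=\xi^0$, $\alpha=x1_\Gamma$ and $b=x\lambda f(\theta)1_\Gamma$. This is a $\lambda$-control by concavity of $f$. By (5) its loss is $v(0)-c_1x+c_2x^2$ with $c_1>0$, which is below $v(0)$ for small $x$.

*2.* By Lem. 1, every subsequence has a further subsequence along which $\xi^n\rightharpoonup\bar\xi$ and $C_n\rightharpoonup C\ge0$ weakly in $L^2$. Then $PL_n\rightharpoonup\bar Y-C$, where $\bar Y=p_0+Z+G(\bar\xi)$. Since $\|\bar Y-C\|^2<v(0)\le\|\bar Y\|^2$, we have $C\ne0$. This proves $\liminf\mathbb E[C_n]>0$. Turnover is at least $C_n/\varepsilon_n$, because $f(r)\le r$.

The functional $\mathbb E[u(\cdot)]$ is concave and continuous on $L^2$, hence weakly upper semicontinuous. So

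$$\limsup\mathbb E[u(PL_n)]\le\mathbb E[u(\bar Y-C)]<\mathbb E[u(\bar Y)].$$

Step (iv) with $\alpha=0$ and a diagonal argument provide strategies with vanishing costs and $\widetilde{PL}_n\to\bar Y$ in $L^2$.

*3.* Display the premium as an extra argument. For every $p$, Thm. 2 gives $\limsup v_n(p_n)\le v(\infty;p)\le\|(p+Z)^-\|^2$. Letting $p\to\infty$ shows that $v_n(p_n)\to0$. But $v_n(p_n)\ge v(\infty;p_n)$, and $v(\infty;\cdot)$ is non-increasing and positive below $\bar p$. ∎

## 4. Worked Examples

### 4.1. A replicable claim sold with a margin

Let $f(r)=r$, and let $\mu$ and $\theta$ be deterministic. Suppose $p_0+Z+G(\xi^Z)=y$ for some $\xi^Z$ and some constant margin $y$. Then

$$v(\lambda)=e^{-\int_0^T|\mu|^2dt}\Big[(y^-)^2+e^{-\lambda^2\int_0^T\theta^2dt}(y^+)^2\Big].$$

This follows from the standard duality for cone-constrained quadratic problems, cf. [16]. Put $\vartheta=\lambda\theta1_{\{y>0\}}$, and let $D$ be the stochastic exponential of $-\int\mu\cdot dW+\int\vartheta\,dB$. Then

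$$\mathbb E[D_TY]=y+\mathbb E\int_0^TD(\vartheta\alpha-b)\,dt.$$

The right side is at least $y$ if $y>0$, and at most $y$ otherwise. Hence $\mathbb E[Y^2]\ge y^2/\mathbb E[D_T^2]$, which is the stated value. It is attained by $\xi=\xi^Z-\mu V$, $\alpha=\vartheta V$ and $b=\vartheta^2V$, where $V_t=yD_t/\mathbb E[D_t^2]$.

For one Black–Scholes asset with volatility $\bar\sigma$ and $\kappa=X$, we have $\theta=2/\bar\sigma$. Daily trading ($h=1/252$), costs of ten basis points and $\bar\sigma=20\%$ give $\lambda\theta=2.52$. Ordinary parameters thus fall in the critical regime. With $\mu=0$ and $T=1$, the limiting optimal strategy spends on average $99.8\%$ of a positive margin on fees.

### 4.2. Unhedgeable risk

Let $\mu=0$ and let $A$ be bounded. As $\lambda\downarrow0$,

$$v(\lambda)=v(0)-\lambda^2\,\mathbb E\int_0^T\theta_t^2\big((M_t^0)^+\big)^2dt+o(\lambda^2).$$

Indeed, $b\le\lambda\theta\alpha$ implies $\|Y-Y^0\|\ge(1-K\lambda)\|\alpha\|$ and $\mathbb E\int M^0b\,dt\le\lambda\|\theta(M^0)^+\|\,\|\alpha\|$. Inserting these in (5) and minimizing over $\|\alpha\|$ gives the lower bound. The control $\xi=\xi^0$, $\alpha=\lambda\theta(M^0_-)^+$, $b=\lambda f(\theta\alpha)$ gives the upper bound by dominated convergence.

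For example, let $\theta$ be constant and $Y^0=W^\perp_T$, where $W^\perp$ is an $(\mathcal F_t)$-Brownian motion independent of $W$. This is basis risk sold at its fair premium. Then

$$v(\lambda)/v(0)=1-\lambda^2\theta^2T/4+o(\lambda^2).$$

Conditioning on $W^\perp$ and applying Jensen's inequality gives $v(\infty)=v(0)/2$. So costs that tend to zero more slowly than $1/n$ halve the minimal error, although none of this risk can be hedged.

## 5. Conclusions

A quadratic loss applied to wealth net of fees rewards the payment of fees whenever the hedge is expected to end in profit. The effect appears at costs of order $1/n$, and Thm. 2 gives its exact size in the limit. A search method that reaches a lower mean-squared error has therefore not necessarily found a better hedge. Comparisons of DH with AlphaZero under this loss should also report turnover and fees. With an increasing utility, as in the convexity theorem of [3], the incentive to pay fees is absent.

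## References

1. M. Schweizer. Variance-optimal hedging in discrete time. *Math. Oper. Res.* 20, 1995.
2. H. Buehler, L. Gonon, J. Teichmann, B. Wood. Deep hedging. *Quant. Finance* 19, 2019.
3. M. Maggiolo, G. Nuti, M. Štrupl, O. Szehr. Deep hedging under non-convexity: limitations and a case for AlphaZero. arXiv:2510.01874.
4. M. Dai, Z. Q. Xu, X. Y. Zhou. Continuous-time Markowitz's model with transaction costs. arXiv:0906.0678.
5. E. Beutner. Mean–variance hedging under transaction costs. *Math. Methods Oper. Res.* 65, 2007.
6. X. Cui, D. Li, S. Wang, S. Zhu. Better than dynamic mean-variance: time inconsistency and free cash flow stream. *Math. Finance* 22, 2012.
7. A. Černý. Semimartingale theory of monotone mean–variance portfolio allocation. arXiv:1903.06912.
8. J. Kallsen, J. Muhle-Karbe. The general structure of optimal investment and consumption with small transaction costs. arXiv:1303.3148.
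9. M. Motoczyński. Existence of variance-optimal hedging strategies in discrete time model under transaction costs. *Bull. Polish Acad. Sci. Math.* 47, 1999.
10. H. Leland. Option pricing and replication with transactions costs. *J. Finance* 40, 1985.
11. S. Kusuoka. Limit theorem on option replication cost with transaction costs. *Ann. Appl. Probab.* 5, 1995.
12. D. Lamberton, H. Pham, M. Schweizer. Local risk-minimization under transaction costs. *Math. Oper. Res.* 23, 1998.
13. H. Rootzén. Limit distributions for the error in approximations of stochastic integrals. *Ann. Probab.* 8, 1980.
14. G. Allaire. Homogenization and two-scale convergence. *SIAM J. Math. Anal.* 23, 1992.
15. M. Garey, D. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 1976.
16. C. Czichowsky, M. Schweizer. Convex duality in mean-variance hedging under convex trading constraints. *Adv. Appl. Probab.* 44, 2012.
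17. E. Häusler, H. Luschgy. *Stable Convergence and Stable Limit Theorems.* Springer, 2015.

## Appendix A. Proofs of the Lemmas

### A.1. Proof of Lemma 1

For $t\ge t_k$ we have $\sigma_t^\top a_k=(\sigma_{t_k}^{-1}\sigma_t)^\top\xi_k$. So $\mathbb E|\sigma_t^\top a_k-\xi_k|^2\le\varpi(h)\,\mathbb E|\xi_k|^2$ on $[t_k,t_{k+1}]$. Taking $t=t_{k+1}$ gives the estimate for the trades. Itô's isometry and boundedness of $\mu$ give the estimate for the gains. Since $b^n\le K(1+\alpha^n)$, it follows that $\|\alpha^n\|+\|b^n\|\le K(1+\|\xi^n\|)$.

It remains to bound $\|\xi^n\|$. Put $\beta=\mu\cdot\xi^n-b^n$ and $S_t=\int_0^t\xi^n\cdot dW+\int_0^t\beta\,ds$. For $\gamma>0$, Itô's formula gives

$$e^{\gamma T}\mathbb E[S_T^2]=\mathbb E\int_0^Te^{\gamma t}\big(\gamma S^2+2S\beta+|\xi^n|^2\big)dt\ge\mathbb E\int_0^Te^{\gamma t}\big(|\xi^n|^2-\beta^2/\gamma\big)dt.$$

On $(t_k,t_{k+1}]$ we have $\mathbb E[\beta_t^2]\le K_0(1+\mathbb E|\xi_k|^2+\mathbb E|\xi_{k-1}|^2)$ for a fixed $K_0$. Take $\gamma=8K_0$, and $n$ so large that $e^{\gamma h}\le3$. The right side is then at least $\frac12\|\xi^n\|^2-K$. Hence

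$$\|\xi^n\|\le K(1+\|S_T\|)\le K\big(1+\|PL_n\|+\sqrt{\varpi(h)}\,\|\xi^n\|\big).$$

For large $n$ the last term can be absorbed on the left.

The same computation with $b=0$ and any square-integrable predictable $\xi$ gives $\|\xi\|\le K\|G(\xi)\|$. So the range of $G$ is closed. ∎

### A.2. Proof of Lemma 2

Approximate $\eta$ in $L^2$ by a bounded process $\eta'$ that is constant in time on the intervals of a deterministic partition. This changes the integral by at most $K\|\eta-\eta'\|$ in $L^1$, uniformly in $n$.

Refine the partition to mesh $\delta$ and freeze $\Psi^n$ at left endpoints. The additional error is at most $K\sqrt\delta\,\sup|\eta'|$. What remains is a finite sum of bounded multiples of integrals $\int_s^{s'}r^n\,dt$. These are bounded in $L^2$ and tend to zero in probability, hence in $L^1$. ∎

### A.3. Proof of Lemma 3

Each $B^n$ is a Brownian motion by Lévy's theorem. The martingales $\mathcal E^n=\mathcal E(B^n)$ are uniformly bounded and satisfy $d\mathcal E^n=ig\mathcal E^ndB^n$. Integration by parts gives $M\mathcal E^n=N^n+R^n$ with

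$$N^n=M_0+\int\mathcal E^ndM+i\int gM_-\mathcal E^ndB^n,\qquad R^n_t=i\int_0^tg\,\mathcal E^n\,\eta\cdot e^n\,ds.$$

The formula for $\langle N^n,W\rangle$ follows. By Lem. 2, $R^n_t\to0$ in probability for each $t$. Also $|R^n_t|\le K\int_0^T|\eta|\,ds\in L^2$, so dominated convergence proves part 1.

Taking expectations gives $\mathbb E[H\mathcal E^n_T]\to\mathbb E[H]$. Let $H\ge0$ have mean one. Under the measure $H\cdot\mathbb P$, the finite-dimensional laws of $B^n$ then converge to those of Brownian motion. The laws of $B^n$ are tight, since they are dominated by a fixed multiple of Wiener measure. Thus $\mathbb E[H\psi(B^n)]\to\mathbb E[H\psi(B)]$ for all bounded $\mathcal F_T$-measurable $H$ and all bounded continuous $\psi$.

This is $\mathcal F_T$-stable convergence. By [17, Ch. 3], it is equivalent to $\mathbb E[F(\omega,B^n)]\to\mathbb E[F(\omega,B)]$ for all bounded, jointly measurable $F$ that are continuous in the second argument. This is part 2. ∎
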